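# What a Tensor Program Remembers About Its Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Averages over the neurons of a wide Tensor Program forget everything about the weight distribution except its variance. We ask what is remembered by the whole *trace*: every coordinate of every vector, observed exactly. For weights with a bounded density and all moments, the answer is the skewness of each matrix and nothing else. Initializations of equal skewness can be coupled to give identical traces with probability tending to one. Initializations of different skewness give contiguous traces, so no test separates them with vanishing error. This holds for all polynomially smooth programs with analytic nonlinearities, without any rank assumption, and it fails if analyticity is dropped. For rank-stable programs, which may be discontinuous, we compute the likelihood ratio and the limiting total variation distance, and the sharp constant when the first nonzero cumulant is of higher order. We deduce a central limit theorem for non-Gaussian programs, with a universal variance and a bias linear in the skewness.

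## 1 Introduction

A Tensor Program is a finite sequence of coordinatewise nonlinearities and multiplications by large random matrices. Such programs express forward passes, backpropagation and finitely many steps of SGD [20, 21]. Their Master theorem gives the infinite-width limit of averages over neurons. Golikov and Yang [11] proved that this limit is the same for Gaussian and non-Gaussian matrices of equal variance.

However, averages are a small part of what a program computes. Its trace has dimension proportional to the width $n$. An observer of the trace can inspect extreme neurons, magnify fluctuations, or subtract two nearly equal vectors and study the remainder. What can this observer learn about the distribution of the weights?

A rough count suggests the answer. The $r$-th cumulant of a preactivation has order $n^{1-r/2}$, and $n$ independent samples resolve cumulants of order $n^{-1/2}$. So the third cumulant should be borderline and all others invisible. This count ignores two things. Reusing a matrix and its transpose makes all neurons dependent. Also, the difference of two nearly equal inputs may be concentrated on a few coordinates, which exposes a few columns of the matrix.

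We handle the first problem with a local limit theorem in dimension of order $n$, valid on arbitrary delocalized subspaces. The second problem is real: there is a smooth one-line program whose trace detects every non-Gaussian law. Using resolution of singularities, we show that analytic programs never concentrate in this way, however degenerate their limit is.

## 2 Setup

Write $\langle x\rangle=\frac1n\sum_\alpha x_\alpha$ and $\langle x,y\rangle=\frac1n\sum_\alpha x_\alpha y_\alpha$. As in [11], a program starts from vectors $g^1,\dots,g^{M_0}\in\mathbb R^n$ and scalars $c^1,\dots,c^{M_0}$. Its lines $m=M_0+1,\dots,M$ compute

$$x^m_\alpha=\phi^m(g^{<m}_\alpha,c^{<m}),\qquad g^m=A^{m,T_m}x^m,\qquad c^m=\langle x^m\rangle. \tag{1}$$

Here $T_m\in\{1,\top\}$ indicates transposition. Each $A^m$ equals $n^{-1/2}W^a$ for one of finitely many matrices $W^a$, $a\in\mathcal A$, or is zero if only the scalar is wanted. Two lines that use the same $W^a$ are *parallel* ($l\parallel m$) if $T_l=T_m$, and *opposite* ($l\perp m$) otherwise. The *trace* is $(g^1,\dots,g^M)\in\mathbb R^{n\times M}$.

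**Setup 1.** *1) The rows $(g^1_\alpha,\dots,g^{M_0}_\alpha)$ are iid from a fixed Gaussian law. 2) The initial scalars are deterministic and bounded in $n$. 3) The matrices are independent of each other and of the initial vectors. 4) The entries of $W^a$ are iid from a fixed law $\mu_a$ with mean zero, variance one, all moments finite, and a bounded density.*

Let $\mathbb P_\mu$ be the law of the trace for $\mu=(\mu_a)$, and $\mathbb P_\gamma$ its law for Gaussian matrices. Let $\kappa_r(\mu)\in\mathbb R^{\mathcal A}$ list the $r$-th cumulants of the $\mu_a$. A function is *polynomially smooth* if it is $C^\infty$ and its derivatives of all orders $\ge0$ are polynomially bounded.

**Theorem 1 ([11]).** *If the initial scalars converge and all $\phi^m$ are polynomially smooth, every $c^m$ converges in probability to a constant $\mathring c^m$ that does not depend on $\mu$.*

**Two classes of programs.** The first class involves no nondegeneracy condition.

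**Definition 1.** A program is *analytic* if every $\phi^m$ is real analytic and polynomially smooth. In this class we also allow *free scalars*: instead of an average, $c^m$ may be any uniformly bounded measurable function of $n$ and $g^1,\dots,g^m$.

This covers tanh, sigmoid, softplus, GELU and polynomials. Softmax weights and regularized normalization factors are free scalars.

The second class is defined through the infinite-width limit of [20], written in an orthonormal basis. Let $\omega$ be a standard Gaussian vector. Some of its coordinates generate, affinely, a copy $(G^1,\dots,G^{M_0})$ of an initial row. It has one further coordinate $Z^m$ for each line. Suppose the initial scalars converge, and define recursively $X^m=\phi^m(G^{<m},\mathring c^{<m})$ and $\mathring c^m=\mathbb EX^m$. Let $U^m$ be the normalized Gram–Schmidt residual of $X^m$ in $L^2$ against the earlier parallel $X^l$. Put $U^m=0$ if the residual vanishes or $A^m=0$. Finally, set

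$$G^m=\sum_{l\le m,\ l\parallel m}\mathbb E[U^lX^m]\,Z^l+\sum_{l<m,\ l\perp m}\mathbb E[Z^lX^m]\,U^l. \tag{2}$$

**Definition 2.** A program is *stable* if:

1. its initial scalars converge;
2. each $\phi^m$ is Borel, polynomially bounded, and almost surely continuous at $(G^{<m},\mathring c^{<m})$;
3. whenever $A^m\ne0$ and $U^m=0$, the vector $x^m$ lies in the span of the earlier parallel $x^l$, $\mathbb P_\gamma$-almost surely.

Condition 3 is rank stability [20]. It is vacuous when the limiting Gram matrices are nonsingular. Condition 2 allows ReLU, and also its derivative when the limiting preactivation has no atom at zero.

**Theorem 2 (Ours).** *Consider an analytic or stable program, and let $\mu,\nu$ satisfy Setup 1.*

*(a) $\mathbb P_\mu$ and $\mathbb P_\nu$ are mutually contiguous.*

*(b) If $\kappa_3(\mu)=\kappa_3(\nu)$, then $d_{TV}(\mathbb P_\mu,\mathbb P_\nu)\to0$.*

*(c) If $r\ge4$ and $\kappa_3(\mu)=\dots=\kappa_{r-1}(\mu)=0$, then $d_{TV}(\mathbb P_\mu,\mathbb P_\gamma)=O(n^{-(r-3)/2})$.*

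Mutual contiguity means that a sequence of events has probability tending to zero under one law exactly when it does under the other. Recall also that $1-d_{TV}$ is the largest probability with which two traces can be coupled to be equal.

**The exact amount remembered.** Define $\mathrm{He}_k(z;v)=\mathbb E(z+i\sqrt vZ)^k$ for $Z\sim\mathcal N(0,1)$, and $\mathrm{He}_k(z)=\mathrm{He}_k(z;1)$. Let $\omega'$ be an independent copy of $\omega$. With sums over the lines that use $W^a$, put

$$\mathcal Z_a=\sum_{T_m=1}Z^m(\omega)U^m(\omega')+\sum_{T_m=\top}U^m(\omega)Z^m(\omega'),\qquad \mathcal V_a=\sum_{T_m=1}U^m(\omega')^2+\sum_{T_m=\top}U^m(\omega)^2 .$$

Let $h_a(\omega,\omega')=\mathrm{He}_r(\mathcal Z_a;\mathcal V_a)/r!$. For $\kappa\in\mathbb R^{\mathcal A}$ define

$$\bar h(\omega)=\sum_a\kappa_a\,\mathbb E_{\omega'}\big[h_a(\omega,\omega')+h_a(\omega',\omega)\big],$$

$$S_{r,\kappa}=\bar h-\sum_{l<m,\ l\perp m}\mathbb E[\bar h\,Z^mU^l]\,Z^mU^l,\qquad s_r(\kappa)=\|S_{r,\kappa}\|_{L^2}. \tag{3}$$

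Write $\Phi$ for the standard normal distribution function.

**Theorem 3 (Ours).** *Consider a stable program, and let $\mu,\nu$ satisfy Setup 1.*

*(a) Under $\mathbb P_\gamma$, $\log(d\mathbb P_\mu/d\mathbb P_\gamma)$ converges in law to $\mathcal N(-s^2/2,s^2)$, where $s=s_3(\kappa_3(\mu))$. Moreover,*

$$d_{TV}(\mathbb P_\mu,\mathbb P_\nu)\to2\Phi\Big(\tfrac12\,s_3\big(\kappa_3(\mu)-\kappa_3(\nu)\big)\Big)-1 .$$

*(b) Under the hypothesis of Theorem 2(c),*

$$n^{(r-3)/2}\,d_{TV}(\mathbb P_\mu,\mathbb P_\gamma)\to s_r(\kappa_r(\mu))/\sqrt{2\pi}.$$

The proof also gives $s_r(\kappa)^2\ge\sum_m\kappa_{a(m)}^2\,(\mathbb E[(U^m)^r])^2/r!$, where line $m$ uses $W^{a(m)}$. For even $r$, this is positive as soon as a matrix with $\kappa_a\neq0$ is applied to a vector with nonzero limit.

Theorem 2 does not extend to the whole class of Theorem 1.

**Proposition 1.** *There is a one-line polynomially smooth program, with a convergent initial scalar, such that $d_{TV}(\mathbb P_\mu,\mathbb P_\gamma)\to1$ for every non-Gaussian $\mu$ in Setup 1.*

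The proof is in Appendix D.

## 3 Applications

**Training trajectories.** Consider a perceptron with $\ell$ hidden layers. Its preactivations are $h^1=B\xi$ and $h^j=A^j\sigma(h^{j-1})$, and its output is $\vartheta_n^{-1}\langle v,\sigma(h^\ell)\rangle$, where $0<\vartheta_n\le1$. The backward vectors are $d^\ell=v\odot\sigma'(h^\ell)$ and $d^{j-1}=\sigma'(h^{j-1})\odot(A^j)^\top d^j$. Let $\chi$ be the loss derivative times a fixed learning rate. One SGD step subtracts

$$\vartheta_n\chi\,d^1\xi^\top,\qquad n^{-1}\vartheta_n\chi\,d^j\sigma(h^{j-1})^\top,\qquad \vartheta_n\chi\,\sigma(h^\ell)$$

from $B$, $A^j$ and $v$ respectively. The choice $\vartheta_n=1$ is $\mu$P, and $\vartheta_n=n^{-1/2}$ is the NTK parametrization [21]. Initialize $B$ and $v$ with standard Gaussian entries.

**Corollary 1.** *Let $\sigma$ be analytic and polynomially smooth, and let the loss have a bounded derivative. Fix the data and the number of steps. Two initializations of the hidden matrices that satisfy Setup 1 and have equal skewness can be coupled so that all preactivations, backward vectors and outputs agree exactly throughout training, with probability $1-o(1)$. For uniform or symmetrically truncated Gaussian weights against Gaussian weights, the probability is $1-O(n^{-1/2})$.*

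*Proof.* A trained matrix is the initial one plus finitely many outer products. Applying it or its transpose therefore takes one multiplication by the initial matrix and finitely many averages. So training is an analytic program, with $\vartheta_n$ an initial scalar and each $\chi$ a free scalar. Apply Theorem 2. ∎

The absence of a rank assumption matters here. In the NTK regime, the features of one input at two different times differ at finite width but have the same limit.

**Detecting the initialization.** Take the forward pass of a ReLU network without biases on one nonzero input. Suppose it has a centered Gaussian first layer and $k$ square matrices with entry law $\mu$. Each matrix is used once, and each $U^m$ has the law of $\sqrt2Z_+$. Then (3) gives

$$s_3^2=\frac{8k}{3\pi}\kappa_3^2,\qquad s_4^2=\frac{3k}2\kappa_4^2 .$$

For centered exponential weights and $k=1$, the best test against Gaussian weights is right about 82% of the time in the limit, under equal priors. For uniform weights, $d_{TV}\sim\sqrt{27k/(25\pi n)}$.

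**Fluctuations in the Master theorem.** The next result is proved in Appendix E.

**Corollary 2.** *Consider an analytic program with fixed initial scalars and no free scalars. There are $\varsigma\ge0$ and $\beta\in\mathbb R^{\mathcal A}$, independent of $\mu$, such that under Setup 1*

$$\sqrt n\,(c^M-\mathring c^M)\Rightarrow\mathcal N\big(\beta\cdot\kappa_3(\mu),\ \varsigma^2\big).$$

## 4 Proof of Theorems 2 and 3

**Limitations of the interpolation technique.** The proof of Theorem 1 differentiates a smooth statistic along a path of weight distributions. The indicator of an arbitrary event in $\mathbb R^{nM}$ offers no derivative to bound. We instead compute the likelihood ratio of the trace, working entirely under the Gaussian law.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $Y=\mathcal O(a_n)$ if $\|Y\|_{L^q}\le C_qa_n$ for every finite $q$.

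We use two facts about a real polynomial $F$ of a standard Gaussian vector.

- **(G1)** $\|F-\mathbb EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}$, in any dimension [14].
- **(G2)** $d_{TV}\big(F,\mathcal N(\mathbb EF,\operatorname{Var}F)\big)\le2\sqrt5\,\|\nabla F\|_{L^4}\big\|\|\nabla^2F\|_{op}\big\|_{L^4}/\operatorname{Var}F$ [7, Theorem 2.2].

By (G2), if the gradient norm stays bounded and the Hessian norm tends to zero, then the bounded-Lipschitz distance from $F-\mathbb EF$ to $\mathcal N(0,\operatorname{Var}F)$ tends to zero. The case of vanishing variance is trivial.

### 4.1 The likelihood ratio

Regard all weights as one vector $W\in\mathbb R^{\mathcal E}$, where $\mathcal E=\mathcal A\times[n]^2$. Let $u^m$ be the residual of $x^m$ against the earlier parallel $x^l$, scaled so that $\langle u^m,u^m\rangle=1$. Put $u^m=0$ if the residual vanishes or $A^m=0$. Let $P_m$ project $\mathbb R^n$ onto the span of the earlier opposite $u^l$. Let $J_my\in\mathbb R^{\mathcal E}$ be the matrix $n^{-1/2}y(u^m)^\top$, transposed if $T_m=\top$, placed in block $a(m)$. Then

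$$\Pi^m=\sum_{l\le m}J_l(I-P_l)J_l^\top$$

is the orthogonal projection onto the span of the linear functionals of $W$ evaluated up to line $m$. It is determined by the trace before line $m$. Its diagonal $\tau^m$ is given in block $a$ by

$$\tau^m_{\alpha\beta}=p_\beta+q_\alpha-p_\beta q_\alpha,\qquad p_\beta=\frac1n\sum_{T_l=1}(u^l_\beta)^2,\qquad q_\alpha=\frac1n\sum_{T_l=\top}(u^l_\alpha)^2, \tag{4}$$

with sums over the lines $l\le m$ that use $W^a$.

Put $z^m=\Pi^mW$. By Gaussian conditioning [4, 6], given the trace up to line $m$, $W$ has the law of $z^m+(I-\Pi^m)W'$, with $W'$ an independent standard Gaussian vector. We can therefore build the Gaussian trace from iid copies $\omega_1,\dots,\omega_n$ of $\omega$. With $\zeta^m_\alpha=Z^m(\omega_\alpha)$, the recursion is

$$\begin{gathered}y^m=(I-P_m)\zeta^m,\qquad z^m=z^{m-1}+J_my^m,\\ g^m=\sum_{l\le m,\ l\parallel m}\langle u^l,x^m\rangle\,y^l+\sum_{l<m,\ l\perp m}\langle y^l,x^m\rangle\,u^l.\end{gathered} \tag{5}$$

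Let $\mathcal F_m$ be generated by the initial data and $\zeta^{\le m}$. We omit the superscript when $m=M$. Write $v\approx Y$ if, for all $k$ and $\varepsilon>0$, $\frac1n\sum_\alpha|v_\alpha-Y(\omega_\alpha)|^k\le\varepsilon$ w.o.p.

**Lemma 1 (Delocalization).** *In an analytic or stable program, for every $k$ there is $C_k$ such that $|c^m|+\langle|u^m|^k\rangle\le C_k$ w.o.p. In a stable program, moreover, $x^m\approx X^m$, $u^m\approx U^m$, $y^m\approx Z^m$ and $g^m\approx G^m$.*

Condition each $\mu_a$ on $[-n^{1/8},n^{1/8}]$. This changes the law of $W$ by $O(n^{-D})$ in total variation, for every $D$. So it suffices to treat the truncated laws. Let $f_e$ be the resulting density of $W_e$, and let $\kappa_{k,e}$ be the cumulants before truncation. Put

$$R_e(w)=e^{-w^2/2}\int e^{wx}f_e(x)\,dx,\qquad \rho=n^{-1/4}.$$

Truncation changes each moment by $O(n^{-D})$. Taylor expansion therefore gives, for fixed $j,D$ and complex $|w|\le2\rho$,

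$$\log R_e(w)=\sum_{k=3}^j\frac{\kappa_{k,e}}{k!}w^k+O(|w|^{j+1}+n^{-D}). \tag{6}$$

Let $\Lambda$ be the density of $\prod_ef_e$ with respect to Gaussian measure. The likelihood ratio of the trace is the conditional expectation of $\Lambda(W)$, namely

$$L=\mathbb E_{W'}\Lambda\big(z+(I-\Pi)W'\big). \tag{7}$$

The next lemma evaluates (7). It is pointwise in $(\Pi,z)$, so the dependence of $\Pi$ on the weights causes no difficulty.

**Lemma 2 (Local limit theorem).** *Let $\Pi$ be any orthogonal projection on $\mathbb R^{\mathcal E}$ with diagonal entries $\tau_e\le n^{-3/4}$. Let $z=\Pi z$ satisfy $\|z\|_\infty\le\rho$, and let $\theta\sim\mathcal N(0,\Pi)$. Put*

$$\Xi=\mathbf 1_{\|\theta\|_\infty\le\rho}\prod_eR_e(z_e+i\theta_e),\qquad \Delta_3=\sum_e\frac{\kappa_{3,e}}6\mathrm{He}_3(z_e;\tau_e),\qquad Q=\sum_e(z_e^4+\tau_e^2).$$

*For large $n$, with $C$ depending only on $\mu$,*

$$|L-\mathbb E_\theta\Xi|\le Cn^2e^{\Delta_3+CQ-n^{1/8}},\qquad \mathbb E_\theta|\Xi|^2\le Ce^{2\Delta_3+CQ}.$$

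Lemmas 1 and 2 are proved in Appendices A and B.

### 4.2 A complex martingale

Let $\eta^m\in\mathbb R^n$ be new independent standard Gaussian vectors. Put

$$\theta^m=\sum_{l\le m}J_l(I-P_l)\eta^l,\qquad w^m=z^m+i\theta^m.$$

Given all $\omega_\alpha$, the vector $\theta^m$ has law $\mathcal N(0,\Pi^m)$. We write $\mathbb E_\theta$ for integration over the $\eta^l$.

Given the past, an increment of $w^m$ is a complex Gaussian vector whose law is invariant under multiplication by a phase. By the mean value property, *every polynomial in $w^m$ is a martingale*.

The real and imaginary parts of each increment of $w_e^m$ have conditional variance at most $\tau_e$. Hence $\mathbb E|w^m_e|^k\le C_k\mathbb E\tau_e^{k/2}$. Lemma 1, the bound $|u^m_\alpha|\le\sqrt n$, (4) and Jensen's inequality now give, for all $k$ and $\delta>0$,

$$\sum_e\big(|w^m_e|^k+\tau_e^{k/2}\big)=\mathcal O(n^{2-k/2}),\qquad \|w^m\|_\infty^2+\|\tau\|_\infty=\mathcal O(n^{-1+\delta}). \tag{8}$$

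For bounded deterministic $t_e$, the gradient of $\sum_et_e(w_e^m)^k$ in $(\zeta^m,\eta^m)$ has squared norm at most $C\sum_e|w^m_e|^{2k-2}$. Applying (G1) to each martingale increment gives

$$\sum_et_e(w^m_e)^k=\mathcal O(n^{(3-k)/2}). \tag{9}$$

Taking $\mathbb E_\theta$ shows that $\sum_e\mathrm{He}_4(z^m_e;\tau^m_e)=\mathcal O(n^{-1/2})$. Also $z^4\le2\mathrm{He}_4(z;\tau)+30\tau^2$, and $\sum_e\tau_e^2\le C$ w.o.p. by Lemma 1. So for a suitable constant $C$, the following event $\mathcal G$ holds w.o.p.: the hypotheses of Lemma 2 hold, and $\sum_e((z_e^m)^4+\tau_e^2)\le C$ for all $m$.

Fix $r\ge3$ such that $\kappa_k(\mu)=0$ for $3\le k<r$. Define

$$H^m=\sum_e\frac{\kappa_{r,e}}{r!}(w^m_e)^r,\qquad \Delta^m=\mathbb E_\theta H^m=\sum_e\frac{\kappa_{r,e}}{r!}\mathrm{He}_r(z^m_e;\tau^m_e).$$

Both are $\mathcal O(n^{(3-r)/2})$. Use (6) with $j=r+1$, bounding the term of order $r+1$ by (9) and the remainder by (8). On $\mathcal G\cap\{\|\theta\|_\infty\le\rho\}$ we obtain

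$$\Xi=\exp\big(H+\mathcal O(n^{1-r/2})\big). \tag{10}$$

**Proof of Theorem 2(c).** Let $r\ge4$, so that $\Delta_3=0$. With overwhelming probability, (10) applies and its exponent has modulus at most one. On that event $\Xi=1+H+\mathcal O(n^{1-r/2})$, since $3-r\le1-r/2$. The rest of $\mathcal G$ contributes $O(n^{-D})$ to $\mathbb E|\Xi|$, by Cauchy–Schwarz and the second bound of Lemma 2. The first bound then gives $\mathbb E[|L-1-\Delta|\mathbf 1_{\mathcal G}]=O(n^{1-r/2})$. Since $(1-L)_+\le1$,

$$d_{TV}(\mathbb P_\mu,\mathbb P_\gamma)=\mathbb E(1-L)_+=\mathbb E(-\Delta)_++O(n^{1-r/2}). \tag{11}$$

The right side is $O(n^{(3-r)/2})$. ∎

### 4.3 Skewed weights

Now let $r=3$, so that $\Delta=\Delta_3$. Put $\delta_m=\Delta^m-\Delta^{m-1}$, $v_m=\mathbb E[\delta_m^2\mid\mathcal F_{m-1}]$ and $v=\sum_mv_m$.

**Proposition 2.** *We have $L=\exp(\Delta-v/2+o_P(1))$, and $L$ is uniformly integrable in $n$.*

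*Proof. Step 1: integrating out $\theta$.* Condition on all $\omega_\alpha$ and put $F=H-\Delta$. Passing to subsequences and using (8) and (10), we may assume that almost surely:

- $\mathcal G$ holds for large $n$;
- $\mathbb E_\theta\|w\|_\infty^4\to0$;
- $\Xi e^{-H}\to1$ in conditional probability.

Write $\theta=\Pi W'$. As a function of $W'$, $F$ satisfies $\mathbb E_\theta\|\nabla F\|^4\le CQ^2$ and $\|\nabla^2F\|_{op}\le C\|w\|_\infty$.

Take any subsequence on which the covariance of $(\operatorname{Re}F,\operatorname{Im}F)$ converges. By (G2) and the Cramér–Wold device, $F$ converges in law to a centered Gaussian $F_\infty$ with the limiting covariance. Thus $e^{-\Delta}\Xi\Rightarrow e^{F_\infty}$. This sequence is bounded in $L^2$ by Lemma 2, so its mean tends to $\mathbb Ee^{F_\infty}=\exp(\mathbb EF_\infty^2/2)$. The first bound of Lemma 2 now gives

$$L=\exp\big(\Delta-\Gamma/2+o_P(1)\big),\qquad \Gamma^m:=-\mathbb E_\theta(H^m-\Delta^m)^2=(\Delta^m)^2-\mathbb E_\theta(H^m)^2.$$

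Here $\Gamma$ is real by the symmetry $\theta\mapsto-\theta$, and it is bounded on $\mathcal G$.

*Step 2: identifying $\Gamma$.* Since $(H^m)^2$ and $\Delta^m$ are martingales, $\mathbb E[\Gamma^m\mid\mathcal F_{m-1}]=\Gamma^{m-1}+v_m$. We show that $\Gamma^m$ concentrates around this conditional mean. Drop the superscript $m$ on $z,\tau,\Pi$, and write $\kappa_e=\kappa_{3,e}$. The Hermite decomposition

$$(z+i\theta)^3=\mathrm{He}_3(z;\tau)+3i(z^2-\tau)\theta-3z\,\mathrm{He}_2(\theta;\tau)-i\,\mathrm{He}_3(\theta;\tau)$$

gives, with coordinatewise products of vectors,

$$\Gamma^m=\tfrac14\big\|\Pi\big(\kappa(z^2-\tau)\big)\big\|^2-\tfrac12\sum_{e,f}\kappa_e\kappa_fz_ez_f\Pi_{ef}^2+\tfrac16\sum_{e,f}\kappa_e\kappa_f\Pi_{ef}^3 .$$

The matrix $(\Pi_{ef}^2)$ has row sums $\tau_e$, so its operator norm is at most $\|\tau\|_\infty$. Also $\Pi^m$ is $\mathcal F_{m-1}$-measurable. The gradient of $\Gamma^m$ in $\zeta^m$ therefore has norm at most

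$$C\big(\|z\|_\infty\|z^2-\tau\|_2+\|\tau\|_\infty\|z\|_2\big)=\mathcal O(n^{-1/2+\delta}).$$

By (G1), $\Gamma^m-\Gamma^{m-1}-v_m\to0$ in probability. Summing over $m$ gives $\Gamma=v+o_P(1)$.

*Step 3: uniform integrability.* View $\delta_m$ as a function of $\zeta^m$. The conditional fourth moment of its gradient is at most $C(\sum_e(z^{m-1}_e)^4+\sum_e(\tau_e^m)^2)^2$, which is bounded by a constant w.o.p. Its Hessian has norm at most $C\|z^m\|_\infty$. Hence $v_m\le C$ w.o.p. By (G2), the conditional law of $\delta_m$ is within $o_P(1)$ of $\mathcal N(0,v_m)$ in bounded-Lipschitz distance.

Given $\varepsilon>0$, we can therefore choose $B\ge1$ such that

$$\mathbb E[\min(e^{\delta_m-v_m/2},B)\mid\mathcal F_{m-1}]\ge1-\varepsilon$$

with probability tending to one. Successive conditioning gives $\liminf\mathbb E\min(L,B^M)\ge(1-\varepsilon)^M$. Since $\mathbb EL=1$, this proves uniform integrability. ∎

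**Proof of Theorem 2(a,b).** Uniform integrability makes $\mathbb P_\mu$ contiguous to $\mathbb P_\gamma$. Tightness of $\log L$ gives the converse. Applying this to both $\mu$ and $\nu$ proves (a).

The variables $\Delta$ and $v$ depend on $\mu$ only through $\kappa_3(\mu)$. So under the hypothesis of (b), $L_\mu-L_\nu\to0$ in probability, and hence in $L^1$. ∎

### 4.4 The constants

The following lemma is proved in Appendix C.

**Lemma 3.** *For a stable program, $S_{r,\kappa_r(\mu)}=\sum_mD_m$, where $D_m$ depends only on the initial coordinates of $\omega$ and $Z^{\le m}$, and has mean zero in $Z^m$. Moreover,*

$$n^{(r-3)/2}(\Delta^m-\Delta^{m-1})=n^{-1/2}\sum_\alpha D_m(\omega_\alpha)+\epsilon_m,\qquad \mathbb E[\epsilon_m^2\mid\mathcal F_{m-1}]=o_P(1).$$

**Proof of Theorem 3.** For $r\ge4$, Lemma 3 and the classical central limit theorem give $n^{(r-3)/2}\Delta\Rightarrow\mathcal N(0,s_r^2)$. This sequence is bounded in $L^2$, so (11) proves (b).

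For $r=3$, Lemma 3 and the law of large numbers give $v_m\to\mathbb ED_m^2$. The $D_m$ are orthogonal, so Proposition 2 becomes

$$\log L_\mu=n^{-1/2}\sum_\alpha S_{3,\kappa_3(\mu)}(\omega_\alpha)-\tfrac12s_3(\kappa_3(\mu))^2+o_P(1). \tag{12}$$

Thus $(L_\mu,L_\nu)$ converges in law to the pair of likelihood ratios of two shifts of a standard Gaussian vector. Since $S_{3,\kappa}$ is linear in $\kappa$, the shifts are at distance $d=s_3(\kappa_3(\mu)-\kappa_3(\nu))$. By uniform integrability, $\frac12\mathbb E|L_\mu-L_\nu|$ tends to the total variation distance between the shifted laws. That distance is $2\Phi(d/2)-1$. ∎

## 5 Related works

Universality of empirical averages is known for Tensor Programs [11] and for approximate message passing [8, 17], recently under a fourth-moment condition [10]. Han [12] goes beyond averages. He compares smooth functions of $k$ coordinates of a first-order method with error $k^3n^{-1/2}$, up to logarithms, and leaves the optimal dependence on $k$ open. He allows discrete entries, variance profiles and a growing number of steps. In our setting, Theorems 2 and 3 compare all $n$ coordinates against all events, and Theorem 3 gives exact constants.

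Dembo, Lubetzky and Zeitouni [9] control likelihood ratios between disorder laws for Langevin-type dynamics. They use the added Brownian noise and work to precision $e^{o(n)}$. Our traces are noiseless, and (12) gives the ratio up to a factor $1+o_P(1)$.

For Gaussian weights, [1] gives quantitative Wasserstein limits of Tensor Programs. Wen et al. [19] prove a central limit theorem for Gaussian programs in which no computed scalar enters a matrix multiplication. For analytic nonlinearities, Corollary 2 removes that restriction and allows non-Gaussian weights.

Several tools come from other subjects. Bounding Fourier integrals by the Brascamp–Lieb inequality follows Ball [2] and Rudelson and Vershynin [15]. Local limit theorems for unweighted row and column sums, with corrections of order one, appear in asymptotic enumeration [3, 13]. The latter work also uses complex martingales. Resolving the singularities of an $L^2$ norm and then dividing by a monomial is an idea from Watanabe's singular learning theory [18].

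## 6 Limitations of our results

The program has fixed length and square matrices. The initial vectors have the same law in the two programs being compared, which is necessary because they belong to the trace.

Some regularity of the weight law is also necessary. For sign-valued weights, $A\mathbf 1$ lies on a lattice, and the distance to $\mathbb P_\gamma$ is one. We have not optimized the density and moment assumptions.

For analytic programs that are not stable, we prove Theorem 2 but do not identify the constants of Theorem 3. Programs that are neither analytic nor stable are not covered. This includes ReLU training on repeated inputs in the NTK regime.

## 7 Conclusions

As the width grows, the complete trace of an analytic or stable program depends on the weight laws only through their skewness. In the stable case, the information it retains is that of a finite-dimensional Gaussian shift, computed from the infinite-width limit by (3).

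## References

[1] A. Agazzi, E. Mosig García, D. Trevisan. Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290, 2026.

[2] K. Ball. Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376, 1989.

[3] A. Barvinok, J. A. Hartigan. An asymptotic formula for the number of non-negative integer matrices with prescribed row and column sums. *Trans. Amer. Math. Soc.* 364, 2012.

[4] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[5] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[7] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

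[8] W.-K. Chen, W.-K. Lam. Universality of approximate message passing algorithms. *Electron. J. Probab.* 26, 2021.

[9] A. Dembo, E. Lubetzky, O. Zeitouni. Universality for Langevin-like spin glass dynamics. arXiv:1911.08001.

[10] R. Dwivedi, T. Kim. Universality of approximate message passing under a fourth-moment tail condition. arXiv:2610.28971, 2026.

[11] E. Golikov, G. Yang. Non-Gaussian Tensor Programs. *NeurIPS*, 2022.

[12] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.

[13] M. Isaev, B. D. McKay. Complex martingales and asymptotic enumeration. *Random Structures Algorithms* 52, 2018.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[15] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high dimensional distributions. arXiv:1402.4492.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

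[17] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.

[18] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[19] G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449, 2026.

[20] G. Yang. Tensor Programs III: Neural matrix laws. arXiv:2009.10685.

[21] G. Yang, E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

## A Proof of Lemma 1

We repeatedly use one fact. An average of $n$ iid variables with all moments is within any fixed $\varepsilon$ of its mean w.o.p.

### A.1 Analytic programs

A *family* consists of an open set $\Omega\subset\mathbb R^d$, a compact $K\subset\Omega$, and a real analytic function $F(\omega;p)$ defined for all $\omega$ and $p\in\Omega$. We require that $F$ and each of its $p$-derivatives be polynomially bounded in $\omega$, locally uniformly in $p$.

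A random vector $v$ is *tame* if there is a family, independent of $n$, such that w.o.p. some $p\in K$ satisfies $v_\alpha=F(\omega_\alpha;p)$ for all $\alpha$. The parameter $p$ may depend on all the randomness.

The initial vectors, the $\zeta^m$, and constant vectors bounded w.o.p. are tame. An analytic polynomially smooth function of tame vectors is tame: take the product of the parameter sets and use the chain rule. A tame vector satisfies $|v_\alpha|\le C(1+|\omega_\alpha|)^C$ w.o.p. Hence empirical moments and inner products of tame vectors are bounded w.o.p.

Apart from these operations, the recursion (1), (5) uses only normalization. So Lemma 1 follows by induction from the next statement.

**Lemma 4.** *If $v$ is tame, then so is $v/\langle v,v\rangle^{1/2}$, taken to be zero when $v=0$.*

*Proof.* The function $N(p)=\int_{|\omega|\le1}F(\omega;p)^2\,d\omega$ is analytic. We use Hironaka's theorem in the local form of [5, Theorem 4.4]. It gives finitely many analytic maps $\psi:(-2,2)^d\to\Omega$ with two properties:

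- the sets $\psi([-1,1]^d)$ cover $K$;
- each $N\circ\psi$ is either identically zero, or a monomial times a nowhere vanishing analytic function.

Fix one map and put $\tilde F(\omega;q)=F(\omega;\psi(q))$. If $N\circ\psi\equiv0$, then $\tilde F\equiv0$ by analyticity in $\omega$, and $v=0$ on this chart. Otherwise, since $N\ge0$, we have $N(\psi(q))=q^{2k}E(q)$ for a multi-index $k$ and a positive function $E$.

For $j<k_i$, the derivative $\partial_{q_i}^j\tilde F$ vanishes on $\{q_i=0\}$. Suppose not. Fix the other coordinates of $q$, and take the least $j$ for which this derivative is a nonzero function of $\omega$. By analyticity it is not identically zero on the unit ball. Then $N\circ\psi\ge cq_i^{2j}$ for small $q_i$, contradicting $N\circ\psi=O(q_i^{2k_i})$.

Taylor's formula in each variable now gives $\tilde F=q^k\hat F$, where

$$\hat F(\omega;q)=\int(\partial_q^k\tilde F)(\omega;t_1q_1,\dots,t_dq_d)\prod_{i:\,k_i>0}\frac{(1-t_i)^{k_i-1}}{(k_i-1)!}\,dt_i .$$

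The integral is over $t_i\in[0,1]$ for $k_i>0$, and $t_i=1$ for the other indices. The function $\hat F$ is analytic and inherits the polynomial bounds. Also $\int_{|\omega|\le1}\hat F^2\,d\omega=E(q)$ off the coordinate hyperplanes, and hence everywhere by continuity. So $\hat F(\cdot;q)$ is a nonzero function for *every* $q$.

By compactness, $[-1,1]^d$ is covered by finitely many open sets $O_j$, each with a ball $B_j$, such that $|\hat F|\ge c>0$ on $B_j\times O_j$. With overwhelming probability, each $B_j$ contains a fixed positive fraction of the $\omega_\alpha$. On that event,

$$\inf_{q\in[-1,1]^d}\frac1n\sum_\alpha\hat F(\omega_\alpha;q)^2\ge c_0^2>0.$$

The factor $q^k$ cancels on normalizing. So the normalized vector is $t\hat F(\omega_\alpha;q)$ with $|t|\le1/c_0$, where $t=0$ if $q^k=0$. The functions $t\hat F$, on disjoint translates of the finitely many charts, form the required family. ∎

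### A.2 Stable programs

All limit variables have all moments. By Hölder's inequality, relations $v\approx Y$ imply that mixed empirical moments are within any fixed $\varepsilon$ of their limits w.o.p. Assume the relations of Lemma 1 before line $m$.

Let $d_\alpha$ be the distance from $(g^{<m}_\alpha,c^{<m})$ to $(G^{<m}(\omega_\alpha),\mathring c^{<m})$. Let $O_\varepsilon(\omega)$ be the oscillation of $\phi^m$ on the open $\varepsilon$-ball around $(G^{<m}(\omega),\mathring c^{<m})$. With overwhelming probability,

$$|x^m_\alpha-X^m(\omega_\alpha)|\le O_\varepsilon(\omega_\alpha)+C\varepsilon^{-1}d_\alpha\big(1+|g^{<m}_\alpha|+|G^{<m}(\omega_\alpha)|\big)^C.$$

By almost sure continuity and dominated convergence, $\mathbb EO_\varepsilon^k\to0$ as $\varepsilon\to0$. Hence $x^m\approx X^m$.

If $U^m\neq0$, the norm of the residual has a positive limit, so $u^m\approx U^m$. If $U^m=0$, stability gives $u^m=0$. For $l<m$ we have $\langle u^l,\zeta^m\rangle\to\mathbb E[U^lZ^m]=0$, so $y^m\approx Z^m$. Comparing (5) with (2) gives $g^m\approx G^m$. ∎

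## B Proof of Lemma 2

Let $V$ be the range of $\Pi$. The geometric Brascamp–Lieb inequality [2] states that, for nonnegative measurable $F_e$,

$$\int_V\prod_eF_e(\theta_e)\,d\theta\le\prod_e\Big(\int_{\mathbb R}F_e(\sqrt{\tau_e}\,t)^{1/\tau_e}dt\Big)^{\tau_e}. \tag{13}$$

The products are over $\tau_e>0$. The other coordinates have $z_e=\theta_e=0$ and contribute $R_e(0)=1$. Since $\sum_e\tau_e=\dim V$, inserting Gaussian factors gives

$$\mathbb E_\theta\prod_eF_e(\theta_e)\le\prod_e\big(\mathbb E\,F_e(\sqrt{\tau_e}Z)^{1/\tau_e}\big)^{\tau_e}. \tag{14}$$

**Step 1: Fourier inversion.** By (7), $L=p(z)/\gamma_V(z)$. Here $\gamma_V$ is the standard Gaussian density on $V$, and $p(z)=\int_{V^\perp}\prod_ef_e(z_e+y_e)\,dy$.

By (13) on $V^\perp$, this integral is a bounded multilinear form in the functions $f_e\in L^{1/(1-\tau_e)}$. Translation is continuous in these spaces, so $p$ is continuous.

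The Fourier transform of $y\mapsto p(y)e^{z\cdot y}$ on $V$ is $\prod_e\int e^{(z_e+i\theta_e)x}f_e(x)\,dx$. Each factor is bounded and square integrable in $\theta_e$, so the product is integrable by (13). Fourier inversion therefore holds at every point. At $y=z$ it reads

$$L=\mathbb E_\theta\prod_eR_e(z_e+i\theta_e). \tag{15}$$

**Step 2: a one-dimensional estimate.** Let $\mathrm{cl}(t)$ denote $t$ clipped to $[-2\rho,2\rho]$. Drop the index $e$, write $\kappa=\kappa_3$, and put $t=\sqrt\tau Z$. We claim that, for $|b|\le\sqrt\tau$,

$$\Big(\mathbb E\big[|R(z+it)|^{q/\tau}e^{b\,\mathrm{cl}(t)/\tau}\chi\big]\Big)^\tau\le\exp\Big(\frac{q\kappa}6\mathrm{He}_3(z;\tau)+C(z^4+\tau^2)+b^2+2n^{-3}\Big). \tag{16}$$

The claim covers two cases: $q=2$ with $\chi=\mathbf 1_{|t|\le\rho}$, and $q=1$ with $\chi=1$.

For $|t|\le\rho$, (6) gives

$$\log|R(z+it)|\le\kappa(z^3-3zt^2)/6+C(z^4+t^4)+n^{-3}.$$

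Take the factor $I_0=\exp(q(\kappa z^3/6+Cz^4+n^{-3})/\tau)$ out of the expectation. Put $a=q\kappa z$ and $\beta=b/\sqrt\tau$. The region $|t|\le\rho$ then contributes at most

$$\mathbb E\big[e^{-aZ^2/2+\beta Z+C\tau Z^4}\mathbf 1_{\tau Z^2\le\rho^2}\big]\le(1+a)^{-1/2}e^{\beta^2/(2+2a)}+C\tau .$$

Here we used $|\beta|\le1$, $a=o(1)$, and the bound $e^{C\tau Z^4}\le1+C\tau Z^4e^{C\rho^2Z^2}$ on that region.

For $q=1$ we must also bound the region $|t|>\rho$. Let $\varphi_z$ be the characteristic function of the density $f_z\propto e^{zx}f(x)$. This density is uniformly bounded, so $\int|\varphi_z|^2\le C$. On $[-2,2]$ it is at least a constant times the original untruncated density. Taylor expansion at zero and the Riemann–Lebesgue lemma, applied to that fixed density, give

$$1-|\varphi_z(t)|^2=\iint\big(1-\cos t(x-x')\big)f_z(x)f_z(x')\,dx\,dx'\ge c\min(t^2,1).$$

We have $|R(z+it)|=R(z)|\varphi_z(t)|e^{t^2/2}$ and $R(z)^{1/\tau}\le I_0$. After removing $I_0$, the region $|t|>\rho$ therefore contributes at most

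$$\tau^{-1/2}e^{2\rho/\sqrt\tau}\int_{|t|>\rho}|\varphi_z(t)|^{1/\tau}dt\le C\tau^{-1/2}e^{2\rho/\sqrt\tau-c\rho^2/\tau}\le C\tau .$$

The last step uses $\rho^2/\tau\ge\tau^{-1/3}\ge n^{1/4}$.

In both cases the expectation in (16) is at most $I_0\exp(\beta^2-a/2+C(z^2+\tau))$. Raising this to the power $\tau$ proves (16).

**Step 3: removing large $\theta$.** The second bound of the lemma follows from (14) and (16) with $q=2$ and $b=0$. For the first bound, we claim that for $\theta\in V$,

$$\|\Pi\,\mathrm{cl}(\theta)\|_\infty\le\rho\quad\Longrightarrow\quad\|\theta\|_\infty\le\rho .$$

Put $y=\Pi\,\mathrm{cl}(\theta)$ and suppose $\|y\|_\infty\le\rho$. Then $\mathrm{cl}(y)=y$ and $\theta-y\in V$, so

$$\sum_e(\theta_e-y_e)\big(\mathrm{cl}(\theta_e)-\mathrm{cl}(y_e)\big)=(\theta-y)\cdot(\Pi\,\mathrm{cl}(\theta)-y)=0 .$$

The function $\mathrm{cl}$ is nondecreasing, and strictly increasing near each $y_e$. So each term is positive unless $\theta_e=y_e$. Thus $\theta=y$, which proves the claim.

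With $\lambda=n^{3/8}$, it follows that

$$\mathbf 1_{\|\theta\|_\infty>\rho}\le e^{-\lambda\rho}\sum_{f\in\mathcal E}\sum_\pm\prod_e e^{\pm\lambda\Pi_{fe}\mathrm{cl}(\theta_e)} .$$

The coefficients $b_e=\pm\lambda\Pi_{fe}$ satisfy $|b_e|\le\lambda\sqrt{\tau_f\tau_e}\le\sqrt{\tau_e}$ and $\sum_eb_e^2=\lambda^2\tau_f\le1$. Multiply by $\prod_e|R_e(z_e+i\theta_e)|$, and apply (14) and (16) with $q=1$ to each of the $2|\mathcal E|$ terms. Since $\lambda\rho=n^{1/8}$, comparison with (15) gives the first bound. ∎

## C Proof of Lemma 3

If $U^m=0$, the increment vanishes and we put $D_m=0$. Otherwise assume $T_m=1$; the other case follows by transposing the block. Write $\kappa$ for the $r$-th cumulant of the matrix used, and $P=P_m$.

Line $m$ adds $n^{-1/2}y^m_\alpha u^m_\beta$ to $z_{\alpha\beta}$, and $n^{-1}(1-P_{\alpha\alpha})(u^m_\beta)^2$ to $\tau_{\alpha\beta}$. The identity

$$\mathrm{He}_r(z+z';\tau+\tau')=\sum_k\binom rk\mathrm{He}_{r-k}(z;\tau)\,\mathrm{He}_k(z';\tau') \tag{17}$$

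and homogeneity give

$$n^{(r-3)/2}(\Delta^m-\Delta^{m-1})=n^{-1/2}\sum_{k=1}^r\sum_\alpha b^k_\alpha\,\mathrm{He}_k(y^m_\alpha;1-P_{\alpha\alpha}),$$

where

$$b^k_\alpha=\frac{\kappa}{k!(r-k)!}\cdot\frac1n\sum_\beta\mathrm{He}_{r-k}\big(\sqrt n\,z^{m-1}_{\alpha\beta};n\tau^{m-1}_{\alpha\beta}\big)(u^m_\beta)^k .$$

The vector $b^k$ is $\mathcal F_{m-1}$-measurable. By (4) and (5), $b^k_\alpha$ is a polynomial in the $y^l_\alpha,u^l_\alpha$ with $l<m$. Its coefficients are polynomials in $1/n$ and empirical moments. Lemma 1 therefore gives $b^k\approx B^k_m$, where

$$B^k_m(\omega)=\frac{\kappa}{k!(r-k)!}\,\mathbb E_{\omega'}\big[\mathrm{He}_{r-k}(\mathcal Z_a^{<m};\mathcal V_a^{<m})\,U^m(\omega')^k\big].$$

The superscript $<m$ restricts the sums defining $\mathcal Z_a,\mathcal V_a$ to earlier lines.

For $k\ge2$, replace $\mathrm{He}_k(y^m_\alpha;1-P_{\alpha\alpha})$ by $\mathrm{He}_k(\zeta^m_\alpha)$. The conditional covariance of $y^m$, and its conditional covariance with $\zeta^m$, both equal $I-P$. So the conditional mean square error is

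$$k!\,\big\langle b^k,\big(I-(I-P)^{\circ k}\big)b^k\big\rangle,$$

where $\circ k$ denotes the entrywise power. The absolute row sums of this matrix are at most $(k+1)\max_\alpha P_{\alpha\alpha}$, which tends to zero in probability by Lemma 1.

For $k=1$, we have $\sum_\alpha b^1_\alpha y^m_\alpha=\sum_\alpha((I-P)b^1)_\alpha\zeta^m_\alpha$ exactly. Moreover,

$$(I-P)b^1\approx B^1_m-\sum_{l<m,\ l\perp m}\mathbb E[B^1_mU^l]\,U^l.$$

Replacing each coefficient vector by its limit costs $o_P(1)$ in conditional mean square. This proves the expansion with

$$D_m=\sum_{k=1}^rB^k_m\,\mathrm{He}_k(Z^m)-\sum_{l<m,\ l\perp m}\mathbb E[B^1_mU^l]\,Z^mU^l .$$

It remains to match (3). Build $\kappa_ah_a(\omega,\omega')$ one line at a time, using (17). For $T_m=1$, the increment integrates over $\omega'$ to $\sum_kB^k_m\mathrm{He}_k(Z^m)$, and over $\omega$ to zero. For $T_m=\top$ the roles are exchanged. Hence

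$$\bar h=\sum_m\sum_{k=1}^rB^k_m\,\mathrm{He}_k(Z^m).$$

Orthogonality gives $\mathbb E[\bar hZ^mU^l]=\mathbb E[B^1_mU^l]$ for $l<m$, so $\sum_mD_m=S_{r,\kappa_r(\mu)}$. Keeping only the orthogonal terms with $k=r$ gives the lower bound stated after Theorem 3. ∎

## D Proof of Proposition 1

Let $g^1$ be standard Gaussian and $c^1=(\log n)/n$. Let $b\ge0$ be smooth and positive exactly on $(-1,1)$. Put

$$\phi(g,c)=e^{-1/c^2}b(g/c),\qquad \phi(g,0)=0.$$

For $c\ne0$, each derivative of $\phi$ is a sum of terms $e^{-1/c^2}c^{-j}\tilde b(g/c)$, with $j\ge0$ and $\tilde b$ smooth and compactly supported. So $\phi$ is smooth with bounded derivatives. Let $x=\phi(g^1,c^1)$ and $g^2=Ax$.

With probability tending to one, the number $N$ of nonzero entries of $x$ satisfies $1\le N\le\log^2n$. Condition on such a $g^1$. The variables $Y_\alpha=\sqrt n\,g^2_\alpha/\|x\|_2$ are functions of the trace. They are iid, with mean zero, variance one and uniformly bounded moments of each order.

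The Gaussian law is determined by its moments, so there is a least $r\ge3$ with $\kappa_r(\mu)\ne0$. Since $x\ge0$,

$$|\mathbb E\,\mathrm{He}_r(Y_\alpha)|=|\kappa_r|\sum_\beta(x_\beta/\|x\|_2)^r\ge|\kappa_r|N^{1-r/2}.$$

For Gaussian weights this expectation is zero. By Chebyshev's inequality, the event $|\langle\mathrm{He}_r(Y)\rangle|>n^{-1/4}$ has probability tending to one under $\mathbb P_\mu$ and to zero under $\mathbb P_\gamma$. ∎

## E Proof of Corollary 2

Steps 1 to 3 use Gaussian weights.

**Step 1: frozen programs are stable.** Call an analytic program without free scalars *frozen* if the scalar arguments of its nonlinearities are fixed constants. Stability of such programs is the rank stability of [20]; we include the short argument. We show inductively that the support of $(G^1,\dots,G^m)$ is an affine space that almost surely contains every row $(g^1_\alpha,\dots,g^m_\alpha)$.

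If $A^m=0$, then $g^m=G^m=0$. If $U^m\ne0$, then $G^m$ contains a nonzero multiple of the new variable $Z^m$, so the support is the previous one times $\mathbb R$. Otherwise $X^m=\sum_lt_lX^l$ over the earlier parallel lines. By continuity this relation holds on the whole support. Hence $x^m=\sum_lt_lx^l$, which is stability at line $m$. Then $g^m=\sum_lt_lg^l$, and Lemma 1 for the first $m$ lines gives $G^m=\sum_lt_lG^l$. This completes the induction.

**Step 2: their scalars are asymptotically linear.** For a frozen program, every vector in (5) has entries $F(\omega_\alpha;p_n)$ with $F$ polynomially smooth. Here $p_n$ lists the inner products and inverse residual norms computed so far, and it has a finite limit $\mathring p$. If $p_n-\mathring p=O_P(n^{-1/2})$, Taylor's formula gives

$$\langle F(\cdot;p_n)\rangle=\langle F(\cdot;\mathring p)\rangle+\mathbb E\nabla_pF(\omega;\mathring p)\cdot(p_n-\mathring p)+o_P(n^{-1/2}).$$

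Use induction, with the delta method for the inverse norms. Every average then differs from its limit by $\frac1n\sum_\alpha\iota(\omega_\alpha)+o_P(n^{-1/2})$, for some centered $\iota\in L^2$.

**Step 3: reduction to a frozen program.** Replace the scalar arguments $c$ of the given program by a parameter $b\in\mathbb R^M$. Let $\Psi^m(b)$ be the resulting average at line $m$. It depends only on $b^{<m}$, and $c^m=\Psi^m(c)$. By the chain rule, every $b$-derivative of $\Psi^m$ is a scalar of a frozen program. Define $\mathring c^m=\lim\Psi^m(\mathring c)$ recursively. By Step 1 and Lemma 1, these limits exist in probability, and $\nabla\Psi^m(\mathring c)$ also has a deterministic limit.

Lemma 1 for analytic programs bounds each $\partial_b^j\Psi^m(b_n)$ w.o.p., along any bounded sequence $b_n$. These quantities are also bounded by a polynomial in $n$ and the norms of the Gaussian inputs. So their second moments are bounded uniformly over $n$ and over $b$ in the unit ball around $\mathring c$. Sobolev's inequality on that ball gives $\sup_b\|\nabla^2\Psi^m(b)\|=O_P(1)$. By induction on $m$, we have $c^m\to\mathring c^m$ and

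$$c^m-\mathring c^m=\Psi^m(\mathring c)-\mathring c^m+\nabla\Psi^m(\mathring c)\cdot(c-\mathring c)+O_P\big(|c^{<m}-\mathring c^{<m}|^2\big).$$

Solving this triangular system and using Step 2, we obtain constants $t_m$ such that

$$\sqrt n\,(c^M-\mathring c^M)=\sqrt n\sum_mt_m\big(\Psi^m(\mathring c)-\mathring c^m\big)+o_P(1). \tag{18}$$

**Step 4: changing the weights.** Run the given program and the frozen one on the same matrices. Together they form one analytic program, and the error in (18) is a function of its trace. By Theorem 2(a), (18) also holds under $\mu$.

The sum on the right of (18) is a function of the frozen trace. For Gaussian weights, Step 2 shows that it equals $n^{-1/2}\sum_\alpha\iota(\omega_\alpha)+o_P(1)$ for a centered $\iota\in L^2$. By (12), it is asymptotically jointly Gaussian with the log-likelihood ratio of that trace. Le Cam's third lemma [16, Example 6.7] says that under $\mu$ its limiting variance is unchanged and its mean is shifted by the limiting covariance. The limit is therefore

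$$\mathcal N\big(\mathbb E[\iota\,S_{3,\kappa_3(\mu)}],\ \mathbb E\iota^2\big),$$

with $S$ computed from the frozen program. The mean is linear in $\kappa_3(\mu)$, as claimed. ∎
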